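# Semi-Supervised Learning with Support Isolation: Exact Sample Exponents and a Margin Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Under support isolation, a deterministic filter decides which instances receive labels. Xie, Sun and Li analyze small-paced self-training for this problem, assuming that each class expands at radius $r$ and that the classes are separated at radius $r$. We determine how many examples any learner needs under assumptions of this kind.

Let the target be a halfspace in $\mathbb R^d$ with margin $\gamma$, let the expansion factor lie in $(1,2)$, and let the filter pass a constant mass of each class. Let all but a fraction $\mu$ of the data be farther than $\kappa r$ from the other class. Fix all these parameters, with $\mu$ small enough, and fix a target error below $1/6$. For $\gamma>r/2$, known arguments show that $O(d)$ examples suffice. For $\gamma\le r/2$, we prove that no finite sample suffices when $\kappa=1$ and $d\ge2$. For $\gamma\le r/2$ and every $\kappa>1$, the minimax sample size is $d^{(1/4+o(1))d}$ if $\mu=0$ and $d^{(1/2+o(1))d}$ if $\mu>0$. The lower bounds are information-theoretic. They hold even when the filter is known and the target is one of two known halfspaces.

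## 1 Introduction

In many applications an outcome is observed only for the cases that pass a screening rule. The labeled and unlabeled data then occupy disjoint regions, and reweighting cannot carry information from one to the other. Xie, Sun and Li [1] call this *support isolation*. Their method pushes labels into the rejected region in small paces. At each pace, a large-margin classifier is trained on labeled points that have been matched to nearby unlabeled points.

Their analysis has two parts. Theorem 3.1 of [1] derives the existence of suitable component distributions from expansion and separation. Corollary 3.6 of [1] bounds the error after $t$ paces by

$$\Big(\frac{2}{1-\rho R}\Big)^t\Big(\alpha^*+O\big((BR+1)/\sqrt n\big)\Big).$$

Here $\rho$ is the pace, $1/R>\rho$ is the margin, $B$ bounds the norm of the data, and $\alpha^*$ is the best ramp loss. The dimension does not appear. However, the corollary presumes $n$ examples from each component, and the components must be found from data. We ask what can be guaranteed once this cost is counted, for any method.

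The answer is as follows for a linear target of margin $\gamma$, expansion radius $r$, and separation radius $\kappa r$ with exceptional mass $\mu$. All parameters except $d$ are fixed, and Corollary 4.4 gives their ranges.

| Margin | Separation | Minimax sample size |
|---|---|---|
| $\gamma>r/2$ | $\kappa\ge1$ | $O(d)$ |
| $\gamma\le r/2$ | $\kappa>1$, $\mu=0$ | $d^{(1/4+o(1))d}$ |
| $\gamma\le r/2$ | $\kappa>1$, small $\mu>0$ | $d^{(1/2+o(1))d}$ |
| $\gamma\le r/2$ | $\kappa=1$, as in [1] | $\infty$ for $d\ge2$ |

The first row follows from the argument of Wei et al. [2], and the last adapts a construction of Ben-David and Urner [3]. The two middle rows are the main result. Our contributions are:

1. We construct two classes that expand by any prescribed factor below 2 and are any prescribed constant number of radii apart, yet carry $d^{(1/2-o(1))d}$ independent hidden signs. This gives both lower bounds.
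2. We give a learner based on bipartite matching that uses $2^{O(d)}(d^{d/4}+\mu\,d^{d/2})$ examples when $\kappa>1$ and $\mu$ is small. Thus both exponents are exact.

## 2 Problem Setup

An instance consists of a distribution $P$ on $\mathbb R^d\times\{\pm1\}$ and a Borel filter $g:\mathbb R^d\to\{0,1\}$. The learner receives $n$ independent draws. It sees $X$ and $g(X)$ for each draw, and sees $Y$ only when $g(X)=1$. It may be randomized and may output any classifier $h$, whose error is $\mathrm{Err}(h)=P(h(X)\ne Y)$.

We rescale so that $r=1$. Write $P_y$ for the law of $X$ given $Y=y$. Write $\mathcal N(V)$ for the union of the closed unit balls centered in $V$.

**Assumption 2.1** (Expansion). For both $y$ and every Borel $V$ with $P_y(V)\le1/2$, we have $P_y(\mathcal N(V))\ge cP_y(V)$.

**Assumption 2.2** (Separation). $P\{\operatorname{dist}(X,\operatorname{supp}P_{-Y})\le\kappa\}\le\mu$.

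**Assumption 2.3** (Linear target). Some affine $f^*$ with unit gradient satisfies $Yf^*(X)\ge\gamma$ almost surely.

**Assumption 2.4** (Labeled mass). $P(g(X)=1,\,Y=y)\ge p$ for both $y$.

Throughout, the parameters

$$1<c<2,\qquad \kappa\ge1,\qquad \mu\ge0,\qquad \gamma>0,\qquad 0<p\le\tfrac13,\qquad 0<\epsilon<\tfrac16$$

are fixed, and asymptotic notation refers to $d\to\infty$.

**Definition 2.5** (Sample complexity). $n^*(d)$ is the least $n$ for which some learner has $\mathbb E\,\mathrm{Err}(h)\le\epsilon$ on every instance satisfying Assumptions 2.1–2.4. It is $\infty$ if there is no such $n$.

*Remark 2.6.* Assumptions 2.1 and 2.2 with $\kappa=1$ are those of [1]. Increasing $\kappa$ and adding Assumptions 2.3 and 2.4 only help the learner. Our lower bounds therefore apply to the setting of [1].

*Remark 2.7.* The difficulty comes from support isolation. If each rejected label were revealed independently with probability 5%, much as in the control experiment of [1], then supervised learning of halfspaces would succeed with $O(d)$ examples.

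## 3 Lower Bounds

The hard instances have three parallel layers. The top layer is labeled $+1$, the bottom layer is labeled $-1$, and the middle layer is rejected. The middle layer is a copy, or nearly a copy, of one of the other two, and the learner must find out which.

We want the layers to look unrelated until two examples fall in the same *site*, and we want about $d^{d/2}$ sites. Expansion works against this, because any half of a layer must come within distance 1 of most of that layer. We reconcile the two demands by spreading the distance between the classes over $t$ *slots*, so that changing one slot is a short move. Each slot reads a base location through a linear map with a small kernel. With probability at least $1/2$, all $t$ kernels share a direction along which the location can move freely. These directions generate an expander.

### 3.1 The Hard Instances

We use two ingredients, proved in Appendices A.1 and A.2. Tori carry the flat metric and the uniform measure.

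**Lemma 3.1** (Colored cells). *For all $R_0,\zeta>0$ there is $C$ such that, for large $D$, the torus $(\mathbb R/\mathbb Z)^D$ has a finite Borel partition into cells of measure at most $(C/D)^{D/2}$. The cells can be given at most $e^{\zeta D}$ colors so that points in distinct cells of the same color are more than $R_0$ apart.*

**Lemma 3.2** (Balanced legs). *Let $k\ge1$ and $\mu_0>0$, or let $k=1$ and $\mu_0=0$. There are a finite set $\Lambda$, positive weights $w_\lambda$ summing to 1, and signs $\chi_\lambda\in\{\pm1\}$ such that*

$$\sum_{\lambda:\chi_\lambda=-1}w_\lambda\le\mu_0,\qquad\qquad \sum_\lambda\chi_\lambda w_\lambda^j=0\quad(2\le j\le k).\tag{1}$$

We call the elements of $\Lambda$ *legs*. A leg is *loyal* if $\chi_\lambda=1$.

**Constants.** Fix $\alpha\le1/4$ with $1/\alpha$ an integer. Fix $k\ge1$, with $k=1$ if $\mu=0$. Put $\delta_0=(2-c)/3$, and choose an integer $L$ with $(1+\delta_0/60)^L\ge1/\delta_0$. Set

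$$\rho=1/L,\qquad t=\lceil4\kappa^2L^2\rceil+1,\qquad b=(2/\alpha)^t .$$

Take the legs of Lemma 3.2 with $\mu_0=\min(\mu,\delta_0)/t$. None of these choices depends on $d$. The dimensions that grow are

$$q=\Big\lfloor\frac{d-1}{b+2}\Big\rfloor,\qquad m=\lfloor q/t\rfloor,\qquad D=(1-\alpha)bq .$$

We have $(b+1)q+tm+1\le d$, and $D\ge(1-2\alpha)d$ for large $d$.

**Base and masks.** Let $\mathbb T=(\mathbb R/\mathbb Z)^{b\times q}$. For $j\in[2b]$, let $a_j=(1,j,\dots,j^{b-1})^\top$. A *mask* is a subset $J\subset[2b]$ of size $\alpha b$. For each mask, fix an integer $(1-\alpha)b\times b$ matrix $M_J$ of full row rank with $M_Ja_j=0$ for all $j\in J$. The map $x\mapsto M_Jx$ is a continuous homomorphism of $\mathbb T$ onto a $D$-dimensional torus, so it preserves the uniform measure. It also satisfies

$$M_J(x+a_jz^\top)=M_Jx\qquad\text{for } j\in J,\ z\in(\mathbb R/\mathbb Z)^q.\tag{2}$$

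The torus $(\mathbb R/\mathbb Z)^b$ embeds smoothly in $\mathbb R^{b+1}$ as an iterated hypersurface of revolution. By compactness, the embedding is bi-Lipschitz. Applying it to each column gives a map $\Psi:\mathbb T\to\mathbb R^{(b+1)q}$ whose bi-Lipschitz constants do not depend on $q$. Scale $\Psi$ by a constant so that every map $z\mapsto\Psi(x+a_jz^\top)$ is $\rho$-Lipschitz. Then there is $R_0$, independent of $d$, such that for every mask

$$\|\Psi(x)-\Psi(x')\|\le2\kappa\quad\Longrightarrow\quad \operatorname{dist}(M_Jx,M_Jx')\le R_0.\tag{3}$$

**Sites and tags.** Apply Lemma 3.1 with this $R_0$ and $\zeta=1/(64bt)$. A *site* is a triple (slot $i\in[t]$, mask, cell). A *tag* is a quadruple (mask, color, element of $\Lambda$, sign).

For large $d$ there are at most $e^{m/16}$ tags. Two random vectors in $\{\pm m^{-1/2}\}^m$ have inner product above $1/2$ with probability at most $e^{-m/8}$. By a union bound, we can assign unit vectors $\xi_T\in\mathbb R^m$ to the tags so that $\langle\xi_T,\xi_{T'}\rangle\le1/2$ whenever $T\ne T'$.

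**The distribution.** Everything so far is known to the learner. The hidden parameters are a bit $\theta\in\{\pm1\}$ and, for each site $\sigma$, a permutation $\tau_\sigma$ of $\Lambda$ and signs $s_\sigma:\Lambda\to\{\pm1\}$.

A *state* $\omega$ has the following independent parts:

- a uniform point $x\in\mathbb T$;
- the vector $u$ of absolute values of the coordinates of a uniform point on the unit sphere $S^{t-1}$;
- for each slot $i$, a uniform mask $J_i$ and a leg $\lambda_i$ drawn with probabilities $w_\lambda$.

Slot $i$ *visits* the site $\sigma_i=(i,J_i,\text{cell of }M_{J_i}x)$. In layer $\ell\in\{-1,0,1\}$, this slot shows the sign and tag

$$\varsigma_i=\begin{cases}\ell\, s_{\sigma_i}(\lambda_i),&\ell=\pm1,\\ \theta\chi_{\lambda_i}s_{\sigma_i}(\lambda_i),&\ell=0,\end{cases}\qquad T_i=\big(J_i,\ \text{color of the cell},\ \tau_{\sigma_i}(\lambda_i),\ \varsigma_i\big).$$

Define the following point of $\mathbb R^d$:

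$$X_\ell(\omega)=\big(\Psi(x),\ 2\kappa u_1\xi_{T_1},\dots,2\kappa u_t\xi_{T_t},\ 0,\dots,0,\ \ell\big).\tag{4}$$

To sample from $P$, draw $\omega$ and an independent uniform layer $\ell$, and put $X=X_\ell(\omega)$. The label is $\ell$ if $\ell\ne0$, and is $\theta$ if $\ell=0$. The filter passes the points whose last coordinate exceeds $1/2$ in absolute value.

Assumption 2.4 holds with $p=1/3$. Assumption 2.3 holds with $\gamma=1/2$, taking $f^*$ to be the last coordinate plus $\theta/2$.

### 3.2 Theoretical Analysis

Three lemmas lead to the lower bound. Their proofs are in Appendices A.3–A.5. Call a state *clean* if all its legs are loyal.

**Lemma 3.3.** *For every choice of hidden parameters, a point generated from a clean state is at distance at least $2\kappa$ from the support of the other class. Hence Assumption 2.2 holds.*

The reason is that such a point and a point of the other class with a nearby base location show different tags in every slot.

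**Lemma 3.4.** *For every choice of hidden parameters, Assumption 2.1 holds.*

This is the central step. The proof covers each layer by Lipschitz images of spheres and tori. It then shows that every nontrivial set splits many of these images.

**Lemma 3.5.** *Let $\tau_\sigma$ and $s_\sigma$ be uniform and independent. Suppose that at most $k$ points, in prescribed layers, visit $\sigma$. Then the joint law of the pairs $(\tau_\sigma(\lambda),\varsigma)$ that they show at $\sigma$ does not depend on $\theta$.*

So nothing is learned about $\theta$ until some site is visited $k+1$ times. Perfect separation allows $k=1$, and any positive $\mu$ allows every constant $k$.

**Theorem 3.6.** *Let $\gamma\le1/2$. Then*

$$n^*(d)\ge d^{(1/4-o(1))d}\ \text{ if }\mu=0,\qquad\qquad n^*(d)\ge d^{(1/2-o(1))d}\ \text{ if }\mu>0.$$

*Both bounds hold even if the filter is known and the target is one of two known halfspaces.*

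The proof is in Appendix A.6. When the expansion and separation radii coincide, a much simpler example gives more (Appendix A.7).

**Proposition 3.7.** *If $\gamma\le1/2$ and $\kappa=1$, then $n^*(d)=\infty$ for all $d\ge2$.*

*Remark 3.8.* Our instances have $\|X\|=O(\sqrt d)$, and $2f^*$ has zero ramp loss. For $\mu=0$, the rejected layer is a unit translate of the labeled layer of its class, so it is a single pace away in $W_\infty$. There is no conflict with Corollary 3.6 of [1], which assumes that components with $\rho R<1$ have been supplied. Theorem 3.6 shows that no selection rule or base model can turn that corollary into a polynomial sample bound under expansion and separation alone.

## 4 A Matching Algorithm

The algorithm of [1] uses matchings to pass labels to nearby unlabeled points. We use matchings to refute wrong classifiers, which needs far fewer close pairs.

**Conflicts.** Two sample points *conflict* under $h$ if they are within distance $\kappa$ and $h$ predicts different labels for them. Let $\operatorname{cost}(h)$ be the least number of sample points whose deletion leaves no conflict and no misclassified labeled point. By König's theorem, this is the number of misclassified labeled points plus the size of a maximum matching of conflicts among the other points.

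**Algorithm 1** (Selection by conflict matching)

1. For each signed subset of at most $2d+2$ sample points whose two parts have nonempty disjoint convex hulls, form the maximum-margin separator.
2. Add the two constant classifiers to these candidates.
3. Return a candidate of least cost.

The search is exhaustive, and we make no claim of computational efficiency. For the analysis, put

$$\beta=\min(p,\epsilon)/4,\qquad \delta=\frac{\beta(c-1)}{3c},\qquad \mu_*=\frac{\epsilon\delta^2}{2048}.$$

The next three statements are proved in Appendix B.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.4, every $h$ with $\mathrm{Err}(h)>\epsilon/2$ satisfies one of the following.*

*(i) $P(g(X)=1,\,h(X)\ne Y)\ge p/2$.*

*(ii) For some class $y$, we have $P(X\in Z,\,Y=y)\ge3\delta$ for every Borel set $Z$ that meets all pairs $\{x,x'\}$ with $\|x-x'\|\le1$ and $h(x)\ne h(x')$.*

This is the usual way of exploiting expansion [2]. The next lemma bounds the number of places where conflicts must be sought.

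**Lemma 4.2.** *Let $\kappa>1$. Under Assumption 2.1, all but $\delta$ of the mass of each $P_y$ lies in at most $N=(C\sqrt d)^d$ disjoint cubes of diameter $(\kappa-1)/2$. Here $C$ depends only on $c,\kappa,\delta$.*

A wrong classifier therefore has cost $\Omega(\min(n^2/N,\,n))$, while the target has cost $O(\mu n)$.

**Theorem 4.3.** *(a) If $\gamma>1/2$, then $n^*(d)=O(d)$.*

*(b) If $\kappa>1$ and $\mu\le\mu_*$, then Algorithm 1 has expected error at most $\epsilon$ with $2^{O(d)}(d^{d/4}+\mu\,d^{d/2})$ examples.*

Together with Theorem 3.6 and Proposition 3.7, this gives the table in the introduction.

**Corollary 4.4.** *Fix parameters as in Section 2, with $\mu\le\mu_*$. Then*

$$n^*(d)=\begin{cases}O(d),&\gamma>1/2,\\ d^{(1/4+o(1))d},&\gamma\le1/2,\ \kappa>1,\ \mu=0,\\ d^{(1/2+o(1))d},&\gamma\le1/2,\ \kappa>1,\ \mu>0,\\ \infty,&\gamma\le1/2,\ \kappa=1,\ d\ge2.\end{cases}$$

## 5 Related Work

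Wei et al. [2] introduced the form of expansion used in [1], and Cai et al. [4] applied it to subpopulation shift. The sample bounds of [2] are polynomial when a model in the given class is robust on balls of half the neighborhood radius. Theorem 4.3(a) is essentially their argument for halfspaces. They also point out that nonparametric methods under cluster assumptions [5, 6] use exponentially many examples. Our bounds concern all learners. They show that distance between the classes, at any constant multiple of the radius, cannot replace robustness of the model.

Kumar et al. [7] proved the exponential bound for gradual self-training on which [1] builds, and showed that exponential growth does occur for that algorithm. Their example concerns the number of paces. Our obstruction appears at one pace.

The closest lower bound is due to Ben-David and Urner [3]. They show that domain adaptation on a finite domain can require about the square root of the domain size in examples, even with two hypotheses. They deduce a bound exponential in the dimension for Lipschitz labelings of the cube. Our three layers implement the Left/Right testing problem that they use. Their classes are random subsets of the domain and need not expand, and their bound scales with a freely chosen domain size. Under expansion, the effective size is dictated by the geometry (Lemma 4.2). The new step is to attain that size, up to $d^{o(d)}$, with separated and expanding classes.

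Hiding collisions by matching moments is a standard method in distribution testing [8, 9]. The form $\sqrt N+\mu N$ of our upper bound parallels the price of tolerance found in [10]. Lemma 3.1 uses random ball carving [11]. The passage from a Poincaré inequality to neighborhood growth goes back to [12]. The root count in Appendix A.4 is the one used for small-bias spaces [13], and the union bound in Appendix B.3 is a sample compression argument [14].

## 6 Conclusion

For halfspaces under support isolation and expansion, half the expansion radius is the exact margin threshold for learning from polynomially many examples. At or below it, separating the classes by a fixed multiple $\kappa>1$ of the radius makes learning possible, but only with $d^{(1/4+o(1))d}$ examples. Allowing a small fixed fraction of exceptions to separation doubles the exponent.

All our parameters are fixed as $d$ grows. We have not determined the exponent when $\kappa$ grows or $\mu$ vanishes with $d$, and we have not treated $c\ge2$.

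## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Divide the torus into cubes of side $1/\lceil\sqrt D\rceil$. There are $e^{O(D\log D)}$ cubes, and every point is within $1/2$ of the center of its cube. Choose a constant $R$ with $1-(R_0+1)/R\ge e^{-\zeta/2}$.

For each of $\lfloor e^{\zeta D}\rfloor$ colors, draw an infinite sequence of independent uniform points. Given a cube center $o$, consider the first point of the sequence within distance $R$ of $o$. Say that this point *catches* $o$ if it is within distance $R-R_0-1$ of $o$.

A ball in the torus is a Euclidean ball intersected with a concentric unit cube. Multiplying its radius by $a<1$ therefore retains at least a fraction $a^D$ of its volume. So each color catches $o$ with probability at least $e^{-\zeta D/2}$. By a union bound, for large $D$ there is an outcome in which every center is caught in some color.

Assign each cube to the first color that catches its center. A cell is the union of the cubes with the same color and the same catching point. Each cell lies in a ball of radius $R$, so its measure is at most $(2\pi eR^2/D)^{D/2}$.

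Finally, suppose $o$ and $o'$ are caught by different points of one sequence, and that the point $z$ catching $o$ comes first. Then $\operatorname{dist}(o,z)\le R-R_0-1$ and $\operatorname{dist}(o',z)>R$. Thus $\operatorname{dist}(o,o')>R_0+1$, and points of the two cubes are more than $R_0$ apart. ∎

### A.2 Proof of Lemma 3.2

For $k=1$, take one loyal leg. For $k\ge2$, let $L_1,\dots,L_{k-1}$ be the Lagrange basis polynomials for the nodes $1,\dots,k-1$. Let $H\ge2$ be an integer. Interpolating $z\mapsto(Hz)^{j-2}$ at $z=1/H$ gives

$$1=\sum_{i=1}^{k-1}L_i(1/H)\,(iH)^{j-2}\qquad(2\le j\le k).$$

Choose a positive integer $A$ such that all the numbers $A|L_i(1/H)|/(iH)^2$ are integers. Take $A$ loyal legs of weight 1. For each $i$, add $A|L_i(1/H)|/(iH)^2$ legs of weight $iH$ and sign $-\operatorname{sign}L_i(1/H)$.

The displayed identity gives $\sum_\lambda\chi_\lambda w_\lambda^j=0$ for $2\le j\le k$. The added legs have total weight $O_k(A/H)$. Take $H$ large and normalize the weights. ∎

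### A.3 Proof of Lemma 3.3

In every layer, a point of class $y$ that uses a loyal leg $\lambda$ at site $\sigma$ shows the sign $y\,s_\sigma(\lambda)$.

Let $X$ have class $y$ and a clean state. Let $X'$ be any point of the form (4) with class $-y$. If $\|\Psi(x)-\Psi(x')\|>2\kappa$, we are done.

Otherwise, suppose that $T_i=T_i'$ for some slot $i$. The masks and colors agree, so by (3) and Lemma 3.1 the cells agree. Thus the sites agree. Since $\tau_{\sigma_i}$ is injective, the legs agree too. This common leg is loyal, so the signs shown are opposite, a contradiction.

Hence the tags differ in every slot, and

$$\|X-X'\|^2\ge4\kappa^2\sum_i\big(u_i^2+u_i'^2-u_iu_i'\big)\ge2\kappa^2\sum_i\big(u_i^2+u_i'^2\big)=4\kappa^2 .$$

The bound passes to the closure of the set of such $X'$, which contains $\operatorname{supp}P_{-y}$. A state fails to be clean with probability at most $t\mu_0\le\mu$. ∎

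### A.4 Proof of Lemma 3.4

Let $V^\rho=\{z:\operatorname{dist}(z,V)<\rho\}$. We use the Poincaré inequality $\operatorname{Var}\varphi\le C_P\,\mathbb E\|\nabla\varphi\|^2$ for Lipschitz $\varphi$. It holds with $C_P=1/(t-1)$ on $S^{t-1}$, and with $C_P=1/(4\pi^2)$ on $(\mathbb R/\mathbb Z)^q$.

**Lemma A.1.** *Let $\Phi$ be a $K$-Lipschitz map from one of these two spaces to $\mathbb R^d$, with $C_PK^2\le\rho^2$. For every Borel $V$,*

$$\operatorname{Var}(1_V\circ\Phi)\le2\Pr(\Phi\in V^\rho\setminus V).$$

*Proof.* Put $v=\Pr(\Phi\in V)$, $v'=\Pr(\Phi\in V^\rho\setminus V)$ and $\varphi=\min(\operatorname{dist}(\Phi,V)/\rho,1)$. The gradient of $\varphi$ has norm at most $K/\rho$, and it vanishes almost everywhere on $\{\varphi\in\{0,1\}\}$. So $v(1-v-v')\le\operatorname{Var}\varphi\le v'$, which gives $v(1-v)\le2v'$. ∎

Fix a layer $\ell$, let $Q$ be the law of $X_\ell(\omega)$, and fix a Borel set $V$. Put

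$$F(\omega)=1_V(X_\ell(\omega)),\qquad \bar F(x)=\mathbb E[F\mid x],\qquad \Delta=Q(V^\rho\setminus V).$$

**Step 1: moving the slots.** Write $H_i=(J_i,\lambda_i)$. Fix $x$, and draw two independent copies $H^+,H^-$ of $(H_1,\dots,H_t)$. Map $z\in S^{t-1}$ to the state with $u_i=|z_i|$ and $H_i=H_i^{\operatorname{sign}z_i}$. In slot $i$, the resulting point (4) has the form

$$2\kappa\big(\max(z_i,0)\,\xi+\max(-z_i,0)\,\xi'\big)$$

for fixed unit vectors $\xi,\xi'$. So the point is a $2\kappa$-Lipschitz function of $z$. Lemma A.1 applies because $4\kappa^2/(t-1)\le\rho^2$.

When $x,H^\pm,z$ are all random, the state has its correct law. Hence $\mathbb E\operatorname{Var}_zF\le2\Delta$.

Next we bound this variance from below. Let $\omega,\omega'$ come from independent $z,z'$ with the same $x$ and $H^\pm$. Then $u$ and $u'$ are independent of each other and of $(H,H')$. Independently for each slot, $H_i'$ is equal to $H_i$ with probability $1/2$ and is a fresh copy otherwise.

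This resampling operator is a tensor product of operators with eigenvalues $1$ and $1/2$, together with full averaging over $u$. Its norm on mean-zero functions is at most $1/2$. Therefore

$$\mathbb E[F(\omega)F(\omega')\mid x]\le\bar F(x)^2+\tfrac12\operatorname{Var}(F\mid x).$$

Since $\mathbb E\operatorname{Var}_zF=\mathbb EF^2-\mathbb E[F(\omega)F(\omega')]$, we obtain

$$\mathbb E(F-\bar F)^2\le4\Delta.\tag{5}$$

**Step 2: moving the base.** Let $Z=|J_1\cap\dots\cap J_t|$ and $G=\{Z\ge1\}$. We have $\mathbb EZ=2b(\alpha/2)^t=2$. The events that different indices lie in the intersection are negatively correlated, so $\operatorname{Var}Z\le2$. Chebyshev's inequality gives $\Pr(G)\ge1/2$.

On $G$, choose $j$ uniformly from the intersection. By symmetry, given $G$ the index $j$ is uniform on $[2b]$ and independent of $x$. Let $A_j$ average a function over the translates $x+a_jz^\top$, with $z$ uniform and the rest of the state fixed. This is an orthogonal projection in the variable $x$.

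By (2), these translations change no site and no tag. So the point (4) is a $\rho$-Lipschitz function of $z$. Averaging Lemma A.1 gives

$$\mathbb E\big[1_G\,(F-A_jF)^2\big]\le2\Delta.\tag{6}$$

The characters of $\mathbb T$ are indexed by matrices $W\in\mathbb Z^{b\times q}$. The operator $A_j$ fixes the character $W$ if $a_j^\top W=0$, and annihilates it otherwise. A nonzero column of $W$ lists the coefficients of a nonzero polynomial of degree less than $b$. So if $W\ne0$, fewer than half of the $j\in[2b]$ satisfy $a_j^\top W=0$. By Parseval's identity,

$$\mathbb E\big[1_G\,(\bar F-A_j\bar F)^2\big]\ge\tfrac14\operatorname{Var}\bar F.\tag{7}$$

Now write $(I-A_j)\bar F=(I-A_j)F-(I-A_j)(F-\bar F)$. The operator $I-A_j$ is a contraction in $x$, and $(G,j)$ is independent of $x$. So (5)–(7) and the triangle inequality give

$$\operatorname{Var}\bar F\le4(\sqrt2+2)^2\Delta\le47\Delta .$$

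Adding (5) gives $\operatorname{Var}F\le51\Delta$. In particular,

$$Q(V^\rho)\ge Q(V)+\tfrac1{60}\,Q(V)\big(1-Q(V)\big).$$

Apply this $L$ times, and recall that $L\rho=1$. Each application multiplies the mass by at least $1+\delta_0/60$ until the mass exceeds $1-\delta_0$. Hence

$$Q(\mathcal N(V))\ge\min\big(Q(V)/\delta_0,\ 1-\delta_0\big).\tag{8}$$

**Step 3: from layers to classes.** Note that $\delta_0<1/3$ and $2(1-\delta_0)\ge c$. Class $-\theta$ is a single layer, so (8) gives its expansion.

Class $\theta$ is an equal mixture of layers $\theta$ and $0$. Let $V$ have masses $v_1\ge v_2$ in these two layers, in some order, with $v=v_1+v_2\le1$. We must show that the two masses of $\mathcal N(V)$ sum to at least $cv$.

- If $v_1\le\delta_0$, then (8) at least doubles both masses.
- If $v_2>\delta_0$, then the sum is at least $2(1-\delta_0)\ge c$.
- Otherwise $v_2\le\delta_0<v_1$, and the first mass becomes at least $1-\delta_0$. For a clean state, $X_0(\omega)$ and $X_\theta(\omega)$ are at distance exactly 1. So the second mass becomes at least $v_1-t\mu_0\ge v-2\delta_0$. The sum is at least $v+1-3\delta_0=v+c-1\ge cv$. ∎

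### A.5 Proof of Lemma 3.5

The visits use independent legs with law $w$. Let $\Pi$ be the partition of the visits according to equal legs. For each block $B$ of size at least 2, let $\eta_B=\theta\chi_{\lambda_B}$, where $\lambda_B$ is its leg.

Given the legs, the names $\tau_\sigma(\lambda_B)$ are uniformly random distinct elements of $\Lambda$. The signs $s_\sigma(\lambda_B)$ are uniform and independent of each other and of the names. A singleton block shows a uniform sign. In a larger block, a visit shows $s_\sigma(\lambda_B)$ times its layer if the layer is nonzero, and times $\eta_B$ otherwise. So the conditional law of what is shown depends only on $(\Pi,\eta)$. It suffices to prove that the law of $(\Pi,\eta)$ does not depend on $\theta$.

We have

$$\Pr(\Pi,\eta)=\sum_{(\lambda_B)\text{ distinct}}\ \prod_{B\in\Pi}\phi_B(\lambda_B),\qquad \phi_B(\lambda)=\begin{cases}w_\lambda,&|B|=1,\\ w_\lambda^{|B|}\,1\{\theta\chi_\lambda=\eta_B\},&|B|\ge2.\end{cases}$$

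Apply inclusion–exclusion to the coincidences among the $\lambda_B$. This expresses the probability as a fixed polynomial in the sums $\sum_\lambda\prod_{B\in S}\phi_B(\lambda)$, over nonempty $S\subseteq\Pi$. There are three cases.

- If $S$ contains only singletons, its sum does not involve $\theta$.
- If $S$ contains two blocks with different values of $\eta_B$, its sum is zero.
- Otherwise, for some sign $\eta_0$ and some $2\le j\le k$, its sum is $\sum_\lambda w_\lambda^j(1+\eta_0\theta\chi_\lambda)/2$. By (1), this equals $\frac12\sum_\lambda w_\lambda^j$.

None of these depends on $\theta$. ∎

### A.6 Proof of Theorem 3.6

By Lemmas 3.3 and 3.4, every choice of hidden parameters gives an admissible instance. Draw all the hidden parameters uniformly and independently. Consider $n$ training points and one test point, and condition the test point to lie in layer 0. Its label is then $\theta$.

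Reveal $(\ell,x,u,J_1,\dots,J_t)$ for all $n+1$ points. These variables are independent of the hidden parameters, and they determine the sites visited. Let $E$ be the event that no site is visited more than $k$ times. A union bound over slots and sets of $k+1$ points gives

$$\Pr(E^c)\le t\,(n+1)^{k+1}(C/D)^{kD/2}.\tag{9}$$

The rest of the learner's input, including the test point, is determined by the names and signs shown at the sites. Given $\theta$ and the revealed variables, these are independent across sites. On $E$, Lemma 3.5 shows that their law does not depend on $\theta$. So on $E$ the prediction is wrong with probability $1/2$.

Layer 0 has mass $1/3$. Hence the expected error, averaged over the instances, is at least $\Pr(E)/6$.

Let $n=\lfloor d^{ad}\rfloor$ for a constant

$$a<\frac{k}{k+1}\cdot\frac{1-2\alpha}{2}.$$

Since $D\ge(1-2\alpha)d$, the bound (9) tends to zero. So for large $d$, some instance has expected error above $\epsilon$. A learner can ignore examples, so smaller samples fail too.

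Finally, $\alpha$ can be arbitrarily small. For $\mu=0$ we have $k=1$, which permits every $a<1/4$. For $\mu>0$ we may take $k$ arbitrarily large, which permits every $a<1/2$. ∎

### A.7 Proof of Proposition 3.7

We work in the plane and pad with zeros. Fix $2M$ distinct numbers $z_{j,s}\in[0,1]$, indexed by $j\in[M]$ and $s=\pm1$. The hidden parameters are signs $\theta,s_1,\dots,s_M$.

Draw $j\in[M]$ and $\ell\in\{-1,0,1\}$ uniformly. Let $Y=\ell$ if $\ell\ne0$ and $Y=\theta$ otherwise, and put $X=(z_{j,Ys_j},\ell)$. Use the filter and halfspaces of Section 3.1.

Points of different classes lie in different layers and have different first coordinates. Their distance exceeds 1 and the supports are finite, so Assumption 2.2 holds with $\kappa=1$ and $\mu=0$.

Each layer has diameter at most 1. If $V$ meets every layer of a class, then $\mathcal N(V)$ contains that class. If $V$ meets exactly one of the two layers of class $\theta$, then $\mathcal N(V)$ contains that layer and the copy of $V$ in the other. Its mass is then at least $1/2+P_\theta(V)\ge2P_\theta(V)$. So Assumption 2.1 holds.

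Draw the hidden signs uniformly. With probability at least $1-(n+1)^2/M$, the training points and the test point have distinct indices $j$. Their signs $Ys_j$ are then independent and uniform for either value of $\theta$. As in Appendix A.6, the average error is at least $\frac16(1-(n+1)^2/M)$. This exceeds $\epsilon$ for large $M$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Suppose (i) fails. Then $P(Y=y,\,h(X)=y)\ge p/2$ for both classes. Some class $y$ also has $P(Y=y,\,h(X)=-y)\ge\epsilon/4$. So both predictions have joint mass at least $\beta$ with this class.

Let $Z$ be as in (ii), and put $z=P(X\in Z,\,Y=y)$. One of the two sets $\{h=\pm1\}\setminus Z$ has $P_y$-mass at most $1/2$. Call it $V$. Since $\mathcal N(V)\subseteq V\cup Z$, expansion gives

$$z\ge(c-1)\,P(X\in V,\,Y=y)\ge(c-1)(\beta-z).$$

Thus $z\ge\beta(c-1)/c=3\delta$. ∎

### B.2 Proof of Lemma 4.2

Let $o$ be a vector of coordinate medians of $P_y$. Fix a coordinate $i$ and put $V_j=\{x:x_i>o_i+j\}$. Since $\mathcal N(V_j)\subseteq V_{j-1}$, expansion gives $P_y(V_j)\le c^{-j}/2$ for integers $j\ge0$. The lower tail obeys the same bound.

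Hence $\mathbb E_{P_y}\|X-o\|^2\le C_cd$, where $C_c$ depends only on $c$. By Markov's inequality, all but $\delta$ of the mass lies within $R=\sqrt{C_cd/\delta}$ of $o$.

Put $\eta=(\kappa-1)/2$. The grid cubes of side $\eta/\sqrt d$ that meet this ball lie in a ball of radius $R+\eta$. Comparing volumes, their number is at most $(\sqrt{2\pi e}\,(R+\eta)/\eta)^d\le(C\sqrt d)^d$. ∎

### B.3 Proof of Theorem 4.3

**Part (a).** Return $\operatorname{sign}f$ for any affine $f$ with unit gradient that fits the observed labels and has $|f|\ge\gamma$ on the whole sample. The target $f^*$ qualifies.

The sample misses the set

$$S_f=\{(x,y):|f(x)|<\gamma\}\cup\{(x,y):g(x)=1,\ \operatorname{sign}f(x)\ne y\}.$$

These sets form a class of VC dimension $O(d)$. The $\varepsilon$-net theorem [15] says that, for VC dimension $v$ and fixed $a,a'>0$, a sample of size $O(v)$ meets every set of the class of mass at least $a$, with probability at least $1-a'$. So with $O(d)$ examples, $P(S_f)<\min(3\delta,p/2)$ with probability at least $1-\epsilon/2$.

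Since $2\gamma>1$, the set $Z=\{|f|<\gamma\}$ meets every pair within distance 1 that receives different predictions. Both alternatives of Lemma 4.1 then fail, so the error is at most $\epsilon/2$. The expected error is at most $\epsilon$.

**Part (b).** Take $N$ from Lemma 4.2 and set

$$n=\Big\lceil d^2\sqrt N+\frac{\mu}{\mu_*}N\Big\rceil,\qquad \Gamma=\frac{\delta^2}{256}\,n\min(n/N,1).$$

This $n$ has the claimed size. Moreover, $\Gamma\ge8\mu n/\epsilon$ and $\Gamma=\Omega(d^4)$.

*Some candidate has small cost.* If the sample contains only one class, a constant classifier fits it. Otherwise the convex hulls of its two true classes are disjoint. By Carathéodory's theorem, a closest pair of points of these hulls is generated by at most $2d+2$ sample points. The corresponding candidate predicts every true label in the sample.

Almost surely, each sample point lies in the support of its class. So every point involved in a conflict under this candidate lies in the exceptional set of Assumption 2.2. By Markov's inequality, the cost is at most $4\mu n/\epsilon<\Gamma$ with probability at least $1-\epsilon/4$.

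*Every bad candidate has large cost.* Fix the indices and signs that define a candidate $h$, and condition on those points. At least $n-2d-2$ independent points remain. Suppose $\mathrm{Err}(h)>\epsilon/2$. We claim that

$$\Pr(\operatorname{cost}(h)<\Gamma)\le e^{-\Gamma/4}+e^{-\Omega(n)}.\tag{10}$$

In case (i) of Lemma 4.1, the number of misclassified labeled points among those remaining is binomial with mean at least $2\Gamma$. Chernoff's bound gives (10).

In case (ii), take the cubes of Lemma 4.2 for the class $y$. Split each cube into two *pieces* according to the value of $h$. Give each piece the budget $P(X\in\text{piece},\,Y=y)$. Repeat the following step while it is possible:

> Find two pieces with opposite predictions and positive budgets that contain points at distance at most 1 from each other. Subtract the smaller budget from both.

Each step exhausts a piece, so there are at most $2N$ steps. Let $z_1,z_2,\dots$ be the amounts subtracted.

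At the end, let $Z$ consist of the pieces with zero budget and the complement of the cubes. This set is as in Lemma 4.1(ii), and its joint mass with class $y$ is at most $2\sum_iz_i+\delta$. Hence $\sum_iz_i\ge\delta$. Also, any two points taken from the two pieces of one step are within distance $1+(\kappa-1)=\kappa$, so they conflict.

Put $z=\min(\delta/(4N),\,1/n)$. Cut the mass used in step $i$ into $\lfloor z_i/z\rfloor$ pairs of measures, each measure having mass $z$. This yields at least $\delta/z-2N\ge\delta/(2z)$ pairs. The sum of all these measures is dominated by the law of $X$.

Now keep an independent $\operatorname{Poisson}(n/2)$ number of the remaining points. Enough points are available except with probability $e^{-\Omega(n)}$. By Poisson splitting, the measures receive independent $\operatorname{Poisson}(nz/2)$ numbers of distinct points. Both measures of a pair receive a point with probability at least $(nz/4)^2$.

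The number of pairs for which this happens is binomial, with mean at least $\delta n^2z/32\ge2\Gamma$. These pairs give disjoint conflicts, and each such conflict forces a deletion. Chernoff's bound proves (10).

*Conclusion.* There are at most $(2n+1)^{2d+2}+2=e^{O(d^2\log d)}$ candidates. Since $\Gamma=\Omega(d^4)$, with probability $1-o(1)$ every candidate with error above $\epsilon/2$ has cost at least $\Gamma$. So Algorithm 1 has expected error at most $\epsilon/2+\epsilon/4+o(1)$, which is at most $\epsilon$ for large $d$. ∎
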